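# Rounding relaxations of association schemes and coherent configurations for metric weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a minimum-weight copy of a weighted graph in a metric space on $n$ points. When the matrix of the graph lies in the algebra of an association scheme, commutative or not, we give a linear programming relaxation that uses the scheme only through its intersection numbers, and we show that its worst-case gap is $\Theta(\log n)$. For such graphs our rounding gives a randomized polynomial-time algorithm with expected ratio $O(\log^2 n)$, which improves to $O(\log n)$ for primitive schemes and for tree metrics. For coherent configurations with a fixed number $f$ of fibres we obtain the expected ratio $O(\log^{f+2} n)$.

## 1 Introduction

Approximation algorithms for finding a light subgraph of prescribed shape in a metric space have been designed one shape at a time, beginning with the Hamiltonian cycle. Goemans and Williamson [9] treated partitions into cycles of equal length. Hansen [12] treated grids and hypercubes for points in the plane, and Hassin, Levin, and Sviridenko [13] treated other special graphs, among them trees of bounded degree. Some restriction on the shape is needed: Queyranne [16] showed that in general no polynomial ratio is possible unless P = NP.

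De Klerk, de Oliveira Filho, and Pasechnik [15] observed that many such shapes come from association schemes or coherent configurations. They derived semidefinite programming relaxations for all of them at once, and asked for a general rounding technique that can be analysed. For metric minimization problems their relaxations do not suffice, since Gutekunst and Williamson [11] showed that the gap is unbounded already for the travelling salesman and cycle covering problems. In this paper we give a different relaxation for metric weights, together with a rounding technique that applies to every scheme.

A *coherent configuration* on a set $V$ of size $n\ge2$ is a set $\{A_0,\dots,A_d\}$ of nonzero 0–1 matrices such that:

1. $A_0+\dots+A_d=J$, the all-ones matrix;
2. the set is closed under transposition;
3. its real span $\mathcal A$ contains $I$ and is closed under multiplication.

The supports of the $A_i$ are the *classes*. The coefficients in $A_iA_j=\sum_kp_{ij}^kA_k$ are the *intersection numbers*. The classes on the diagonal partition $V$ into *fibres*. If there is only one fibre we speak of an *association scheme*; unlike [15], we do not require commutativity.

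Let $A\in\mathcal A$ be symmetric and nonnegative, and let $W$ be a metric on a set $X$ of size $n$. Our problem is the metric quadratic assignment problem
$$
\mathrm{OPT}(A,W)=\min\Big\{\sum_{u,w\in V}A(u,w)\,W(\pi u,\pi w)\ :\ \pi\colon V\to X\text{ is a bijection}\Big\}.\tag{1}
$$
For example, the orbits of a permutation group on pairs form a coherent configuration whose fibres are the orbits on points. So $A$ may be any weighted vertex-transitive graph, such as a cycle, a torus, or a union of equal cliques. Our proofs use no automorphisms, so they also apply to schemes that do not come from groups.

Our relaxation is the linear program (4) of Section 3. It has one variable for each class, and we denote its value by $\mathrm{LP}(A,W)$.

**Theorem 1.** *If $A$ lies in the algebra of an association scheme, then for every metric $W$,*
$$
\mathrm{LP}(A,W)\le \mathrm{OPT}(A,W)\le O(\log n)\,\mathrm{LP}(A,W).
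$$
*The factor $\log n$ is best possible for this relaxation, even for symmetric schemes.*

The relaxation depends on the scheme only through its intersection numbers. Hence corresponding matrices in two schemes with the same intersection numbers have the same optimum up to a factor $O(\log n)$, in every metric space. We do not solve (4) exactly, but approximating its right-hand sides is enough for an algorithm.

**Theorem 2.** *If $A$ lies in the algebra of an association scheme, then problem (1) has a randomized polynomial-time algorithm with expected ratio $O(\log^2n)$. The expected ratio is $O(\log n)$ if the scheme is primitive, or if $W$ is induced by a given weighted tree.*

The approach extends to coherent configurations, and hence to all graphs whose automorphism group has a bounded number of orbits.

**Theorem 3.** *Fix $f$. If $A$ lies in the algebra of a coherent configuration with $f$ fibres, then problem (1) has a randomized polynomial-time algorithm with expected ratio $O(\log^{f+2}n)$.*

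The smallest coherent configuration containing $A$ can be computed in polynomial time [18], so it need not be part of the input. The hidden constants are very large, and we have not tried to optimize them. For cycles and cycle covers, the special-purpose algorithms remain better.

Several of our tools are borrowed. The relaxation is a spreading metric in the sense of Even, Naor, Rao, and Schieber [4], and we round it using the tree embeddings of Fakcharoenphol, Rao, and Talwar [5]. Lemma 5 combines the use of effective resistances in association schemes, due to Godsil [6], with the log-determinant argument of Kiefer and Wolfowitz [14]. The hubs in Lemma 6 are chosen as in $k$-median rounding [2]. The use of a sparse sequence of scales in Lemma 11 resembles the treatment of concave costs by Goel and Post [7].

## 2 Preliminaries and notation

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The trace inner product is $\langle\cdot,\cdot\rangle$. Distinct points of a metric space have positive distance, and $w_{\min}$ and $w_{\max}$ are the extreme positive values of $W$.

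Each class is a biregular relation between two fibres. In an association scheme, a matrix of $\mathcal A$ has constant diagonal, and its rows are permutations of one another.

A *neighborhood* in a scheme is a symmetric 0–1 matrix $B\in\mathcal A$ with unit diagonal. Its row sum is $v(B)$. The connected components of its graph are its *blocks*. The matrix that marks pairs in a common block has the support of $B^n$, so it lies in $\mathcal A$, and all blocks have the same size $s(B)$. The scheme is *primitive* if every neighborhood other than $I$ is connected.

For probability distributions on $X$, let $\tau$ denote the transport distance, that is, the least expected value of $W$ over all couplings. We identify a multiset with the uniform distribution on it. By Birkhoff's theorem, a doubly stochastic matrix is the expectation of a random permutation matrix, which can be sampled in polynomial time. In particular, between multisets of equal size, $\tau$ is attained by a matching.

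We use the following theorem of [5]. For every metric $\delta$ on $n$ points, one can sample in polynomial time an ultrametric $\delta_T\ge\delta$ such that $\mathbb E\,\delta_T(u,w)\lesssim\log n\cdot\delta(u,w)$ for all $u,w$. An ultrametric is a tree metric, and its points can be ordered so that all balls are intervals. We call such an order a *tree order*.

Projection onto $\mathcal A$ preserves positive semidefiniteness, a fact used in [15]. It also preserves the triangle inequality.

**Lemma 4.** *For a bijection $\pi$, let $\delta_\pi$ be the orthogonal projection of the matrix $(W(\pi u,\pi w))_{u,w}$ onto $\mathcal A$. Then $\delta_\pi$ is a metric with off-diagonal entries in $[w_{\min},w_{\max}]$, and the cost of $\pi$ is $\langle A,\delta_\pi\rangle$.*

*Proof.* The projection replaces each entry by the average over its class. Given three vertices, choose a uniformly random triple whose pairs lie in the same three classes. Because the intersection numbers are constant, each of these pairs is uniform in its class. Now take expectations in the triangle inequality for $W$. The other claims are immediate. ∎

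## 3 A linear programming relaxation of association schemes

Throughout Sections 3 and 4 we work with an association scheme.

### 3.1 An isoperimetric inequality

Ordinary subtour elimination constraints express that a cycle is connected. We need a stronger form of connectivity for an arbitrary neighborhood.

**Lemma 5.** *Let $B$ be a neighborhood, and write $v=v(B)$ and $Q=B/v$. One can compute in polynomial time, from the intersection numbers, a symmetric stochastic matrix $P\in\mathcal A$ supported on $B$ such that $K=QPQ$ has the following property. If $C$ is a block of $B$, $S\subseteq C$, and both $S$ and $C\setminus S$ have at least $v/4$ elements, then*
$$
\sum_{u\in S,\ w\in C\setminus S}K(u,w)\ge v/512.\tag{2}
$$

*Proof.* For each class $i$ contained in $B$, let $P_i$ be the stochastic multiple of $A_i+A_i^{\mathsf T}$. Let $\mathcal P$ be the convex hull of these matrices. For $P\in\mathcal P$ put
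$$
N=I-Q^2,\qquad M(P)=Q(I-P)Q,\qquad L(P)=N+M(P)=I-QPQ.
$$
Then $0\preceq M(P)\preceq2Q^2$. Both $N$ and $L(P)$ are positive definite on the space $\mathcal U$ of vectors that sum to zero on every block, and they vanish on $\mathcal U^\perp$. We write $L^+$ for the pseudoinverse of $L$.

Let $P^*$ maximize the determinant of $L(P)$ on $\mathcal U$, and put $L=L(P^*)$. Differentiating in the direction of $P_i$, and using $L\preceq I+Q^2$, we get
$$
\begin{aligned}
\operatorname{trace}L^+M(P_i)&\le\operatorname{trace}L^+M(P^*)=\dim\mathcal U-\operatorname{trace}L^+N\\
&\le\operatorname{trace}2Q^2(I+Q^2)^{-1}\le2\operatorname{trace}Q^2=2n/v.
\end{aligned}
$$
So the convex conditions
$$
\operatorname{trace}L(P)^+M(P_i)\le4n/v\qquad\text{for all classes }i\text{ in }B\tag{3}
$$
hold on all of $\frac12(P^*+\mathcal P)$, where $L(P)\succeq\frac12L(P^*)$. The ellipsoid method [10] therefore finds a solution $P$ in polynomial time. The traces involved are determined by the intersection numbers.

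Fix such a $P$ and put $L=L(P)$. The matrix $G=QL^+Q$ lies in $\mathcal A$. Let $(u,w)$ lie in a class $i$ of $B$, and let $q$ be the difference between columns $u$ and $w$ of $Q$. Then $q\in\mathcal U$ and
$$
q^{\mathsf T}L^+q=2\big(G(u,u)-G(u,w)\big)=\tfrac2n\operatorname{trace}G(I-P_i)\le8/v.
$$

Let $\chi$ be the indicator vector of $S$, and put $h=Q\chi$. The left-hand side of (2) is $\kappa=\chi^{\mathsf T}L\chi$. We have
$$
\kappa\ge\chi^{\mathsf T}N\chi=\sum_uh(u)(1-h(u)).
$$
By Cauchy–Schwarz we also have $(h(u)-h(w))^2\le8\kappa/v$ whenever $B(u,w)=1$.

Suppose that $\kappa<v/512$, so that $h$ differs by less than $1/8$ between neighbors. If $h(u)\in[1/4,3/4]$ for some $u$, then the $v$ neighbors of $u$ give $\kappa\ge7v/64$, which is false. Hence $h<1/4$ on all of $C$, or $h>3/4$ on all of $C$. In the first case $|S|=\sum_uh(u)\le4\kappa/3<v/4$. In the second case $|C\setminus S|<v/4$ in the same way. Both contradict the hypothesis. ∎

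For each $B$ we fix the matrices of Lemma 5 and call them $Q_B$ and $K_B$.

### 3.2 Tours and the relaxation

Let $s$ divide $n$. An *$s$-tour* is a step function $g$ from a disjoint union of $n/s$ circles, each of circumference $s$, to $X$. It is constant on half-open arcs.

The *distribution* of $g$ is the law of $g(x)$ for uniform $x$. The *error* $\varepsilon(g)$ is the transport distance between this distribution and $X$. The *slope* $\sigma(g)$ is the sum of the $W$-lengths of all jumps of $g$, divided by $n$. The average of $W(g(x),g(x+\ell))$ is thus at most $|\ell|\,\sigma(g)$. We define
$$
\nu(s,v)=\inf\{\varepsilon(g)+v\,\sigma(g):g\text{ is an }s\text{-tour}\}.
$$

**Lemma 6.** *Let $Y$ be a metric space on $s$ points, and let $1\le v\le s$ be an integer. One can compute in polynomial time an $s$-tour $g$ of $Y$ such that*
$$
\varepsilon(g)+v\,\sigma(g)\lesssim\langle W,Q+K\rangle/s
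$$
*for all symmetric stochastic matrices $Q,K$ on $Y$ for which $Q$ has entries at most $1/v$ and $K$ satisfies (2) with $C=Y$.*

*Proof.* Let $r(x)$ be the average distance from $x$ to its $v$ nearest points, including $x$. Then $\sum_xr(x)\le\langle W,Q\rangle$. The set $U_x$ of points within $2r(x)$ of $x$ has at least $v/2$ elements.

Scan the points in order of increasing $r$, and make $x$ a *hub* unless an earlier hub is within $4r(x)$ of it. The sets $U_y$ of distinct hubs are disjoint. Moreover $r(x)\ge r(y)/2$ whenever $y$ is a hub and $x\in U_y$. Indeed, otherwise a hub preceding $y$ would be within $4r(x)<2r(y)$ of $x$, and hence within $4r(y)$ of $y$. It follows that
$$
\sum_{\text{hubs }y}r(y)\le\tfrac4v\langle W,Q\rangle.
$$

Give the pairs of points the capacities $(512/v)K$. For each hub $y$ and each $x\in U_y$, add capacity $2/|U_y|$ to the pair $\{y,x\}$. Consider a cut that separates two hubs. If it separates one of them, $y$, from at least half of $U_y$, then it has capacity at least 1. Otherwise both sides have at least $v/4$ points, and the capacity is at least 1 by (2). A minimum spanning tree on the hubs weighs at most twice the cost of any such capacities [8]. So its weight is $\lesssim\langle W,Q+K\rangle/v$.

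Assign each point $x$ to a hub within $4r(x)$. Let $g$ visit the hubs in depth-first order of the tree, giving each hub an arc of length equal to the number of points assigned to it. Then $\varepsilon(g)\le4\langle W,Q\rangle/s$, and $s\,\sigma(g)$ is at most twice the weight of the tree. ∎

Given a bijection $\pi$ and a neighborhood $B$, apply Lemma 6 to the image of each block and take the union of the tours. This gives
$$
n\,\nu(s(B),v(B))\le c_0\langle Q_B+K_B,\delta_\pi\rangle
$$
for an absolute constant $c_0$. Together with Lemma 4, it shows that the following linear program is a relaxation of (1):
$$
\begin{aligned}
\mathrm{LP}(A,W)=\text{minimum of }\ &\langle A,\delta\rangle\\
&\delta\in\mathcal A\text{ is a metric with off-diagonal entries}\ge w_{\min},\\
&c_0\langle Q_B+K_B,\delta\rangle\ge n\,\nu(s(B),v(B))\quad\text{for all neighborhoods }B.
\end{aligned}\tag{4}
$$
The semidefinite relaxations of [15] have a matrix variable $X_i$ for each class. Under the substitution $\delta=\sum_i\big(\langle W,X_i\rangle/\langle J,A_i\rangle\big)A_i$, our constraints become valid linear inequalities that may be added to them.

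Given a metric $\delta\in\mathcal A$, let $\operatorname{rad}B$ be the largest value of $\delta$ on $B$. Since $K_B$ is supported on walks of three steps in $B$, we have
$$
\langle Q_B+K_B,\delta\rangle\le4n\operatorname{rad}B.\tag{5}
$$

## 4 Rounding the relaxation

**Theorem 7.** *From a metric $\delta\in\mathcal A$ one can compute a list $\mathcal L(\delta)$ of $O(\log n)$ neighborhoods with the following property. Suppose that for each $B\in\mathcal L(\delta)$ we are given an $s(B)$-tour $g_B$ with*
$$
\varepsilon(g_B)+v(B)\,\sigma(g_B)\le\beta\operatorname{rad}B.\tag{6}
$$
*Then one can sample in polynomial time a bijection $\pi$ such that every $\pi u$ is uniform on $X$, and*
$$
\mathbb E\,W(\pi u,\pi w)\lesssim\beta\log n\cdot\delta(u,w)\qquad\text{for all }u,w\in V.
$$

If $\delta$ is feasible for (4), then by (5) such tours exist with $\beta=5c_0$. For $B=I$ one takes any bijection. Theorem 7 therefore gives the upper bound in Theorem 1. We prove it in the next three subsections.

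### 4.1 The growth of balls

Let $v(R)$ be the size of a closed $\delta$-ball of radius $R$, which does not depend on the centre. For each integer *scale* $i$, put $R_i=2^i$, and let $B_i$ be the neighborhood that marks the pairs with $\delta\le R_i$. We write
$$
v_i=v(B_i),\qquad s_i=s(B_i),\qquad\rho_i=R_i/v_i.
$$
The blocks of $B_i$ are called *$i$-blocks*. Let $E_i$ mark the pairs in a common $i$-block, and put $a_i=\operatorname{rad}E_i$. Every vertex is at distance exactly $a_i$ from some vertex of its $i$-block.

Fix $\lambda=6000$ and $\Lambda=2^\lambda$. A scale $i$ is *tight* if $a_i\le\Lambda R_i$. All sufficiently small scales and all sufficiently large scales are tight. For a tight scale $j$ we have $s_j\le v_{j+\lambda}$. Between tight scales, balls grow at least linearly, in the following sense.

**Lemma 8.** *Let $i$ be a scale that is not tight, and let $j'$ be the first tight scale above it.*

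1. *We have $s_i\ge a_i/(6\rho_i)$.*
2. *If $R_{j'}\ge8a_i$, then there is a scale $i'$ with $i<i'<j'$, $R_{i'}<8a_i$, and $\rho_{i'}\le\rho_i/6$.*
3. *We have $\rho_l\le48\rho_i$ whenever $i\le l\le j'$.*

*Proof.* Write $a=a_i$, and fix a vertex $u$ with $i$-block $C$. There is a walk in $C$, with steps at most $R_i$, from $u$ to a vertex at distance $a$. Let $R_i\le R\le a$. For each $k\ge0$ with $(4k+2)R_i\le R$, choose a vertex of the walk whose distance from $u$ lies in $[4kR_i,(4k+1)R_i]$. The balls of radius $R_i$ about these vertices are disjoint. Counting them, or using the ball about $u$ if $R<2R_i$, we see that
$$
\text{at least }R/(6\rho_i)\text{ vertices of }C\text{ are within distance }R\text{ of }u.\tag{7}
$$
Taking $R=a$ proves item 1.

For item 2, choose $m$ with $4a\le\Lambda R_m<8a$, and put $r=R_m$ and $i'=m+\lambda$. Then $i<m<i'<j'$. So $m$ is not tight, and $a_m>4a$. Hence a walk with steps at most $r$ leads from $u$ to a vertex at distance more than $3a$ from $C$. For each integer $k$ with $1\le k\le a/(5r)$, this walk contains a vertex whose distance $d_k$ from $C$ lies in $[4kr,(4k+1)r]$.

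The distance from $w$ to the $i$-block of $c$ is at most $t$ exactly when $(E_iB)(c,w)>0$, where $B$ marks the pairs with $\delta\le t$. So this distance depends only on the class of $(c,w)$. It follows that for *every* $c\in C$ there is a vertex $w_k(c)$ with
$$
\delta(c,w_k(c))=\delta(C,w_k(c))=d_k.
$$
On the first walk we can choose at least $a/(14kr)$ vertices $c$ that are pairwise at least $13kr$ apart. The corresponding vertices $w_k(c)$ are pairwise at least $3r$ apart. Vertices obtained from different values of $k$ are also at least $3r$ apart, by their distances from $C$. The balls of radius $r$ about all these vertices are therefore disjoint, and they lie within distance $3a$ of $u$. Thus
$$
v_{i'}\ge v(3a)\ge v_m\sum_{k\le a/(5r)}\frac a{14kr}\ge\frac a{14\rho_m}\ln\frac\Lambda{40}.
$$
By (7) we have $\rho_m\le6\rho_i$. So $\rho_{i'}\le672\rho_i/\ln(\Lambda/40)\le\rho_i/6$.

For item 3, if $R_l\le8a_i$, apply (7) with $R=\max\{R_i,R_l/8\}$. Otherwise replace $i$ by the scale $i'<l$ from item 2, and repeat. ∎

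### 4.2 Gluing tours

For two maps $g,h$ on the same domain, let $\Delta(g,h)$ be the average of $W(g(x),h(x))$.

**Lemma 9.** *Let $g$ be an $s$-tour and $g'$ an $s'$-tour, with errors $\varepsilon,\varepsilon'$ and slopes $\sigma,\sigma'$. Let $\theta>0$ be such that $s/\theta$ and $s'/\theta$ are integers. Then one can compute an $s$-tour $h$ with the same distribution as $g'$, such that*
$$
\Delta(g,h)\le\varepsilon+\varepsilon'+2\theta(\sigma+\sigma'),\qquad\sigma(h)\le3\sigma+4\sigma'+2(\varepsilon+\varepsilon')/\theta.
$$
*If $\theta=s=s'$, then $h$ is $g'$ with its circles permuted.*

*Proof.* Cut all circles into arcs of length $\theta$. The values of $g$ and of $g'$ at the initial points of the arcs form two multisets. Their transport distance is at most $\eta=\varepsilon+\varepsilon'+\theta(\sigma+\sigma')$. Take an optimal matching, and on each arc of $g$ let $h$ copy the matched arc of $g'$. Then $\Delta(g,h)\le\eta+\theta(\sigma+\sigma')$.

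The jumps of $h$ inside arcs have total length at most $n\sigma'$. To bound a jump between consecutive arcs, go back along the first arc, cross to $g$ by the matching, follow $g$ to the next initial point, and cross back. These jumps total at most $n\sigma'+n\sigma+2\eta n/\theta$. Adding the two bounds gives the claim. ∎

### 4.3 From tours to a bijection

We call $0,\dots,n-1$ *positions*, and we identify position $x$ with the interval $[x,x+1)$. An *$s$-interval* is an interval $[ks,(k+1)s)$ with $k$ an integer. An $s$-tour is regarded as a map on $[0,n)$ whose circles are the $s$-intervals.

The list $\mathcal L(\delta)$ contains $E_j$ for every tight $j$. For consecutive tight scales $j<j'$ with $s_j<s_{j'}$, it also contains $B_{i_1},\dots,B_{i_p}$, chosen as follows. If $j+\lambda\ge j'$, then $p=0$. Otherwise $i_1=j+\lambda$, and $i_{k+1}$ is the first scale above $i_k$ and below $j'$ with $\rho_{i_{k+1}}\le\rho_{i_k}/6$, for as long as there is one. In both cases we put $i_{p+1}=j'$.

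Each step multiplies $v_{i_k}$ by at least 12, and these numbers lie between $s_j$ and $s_{j'}$. So the list has $O(\log n)$ members.

The scales $i_k$ with $k\le p$ are not tight, and Lemma 8 shows that they satisfy the following inequality.

**Lemma 10.** *For $1\le k\le p$ we have $R_{i_{k+1}}\le48\,s_{i_k}\rho_{i_k}$.*

*Proof.* If $R_{j'}<8a_{i_k}$, then $R_{i_{k+1}}<8a_{i_k}$ trivially. Otherwise the same inequality follows from item 2 of Lemma 8. Now use item 1. ∎

The next lemma contains all that we need to know about $W$.

**Lemma 11.** *Given the tours in (6), one can sample in polynomial time a bijection $\varphi$ from the positions to $X$, with every $\varphi(x)$ uniform, such that the following holds. Let $x\ne y$ be positions, and let $j$ be the largest tight scale for which they lie in different $s_j$-intervals. Then*
$$
\mathbb E\,W(\varphi(x),\varphi(y))\lesssim\beta\big(R_i+\rho_i|x-y|\big)\qquad\text{for every }i\ge j+\lambda.\tag{8}
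$$

*Proof.* Going down through the tight scales $j$, we construct $s_j$-tours $g_j$, each equal to $g_{E_j}$ with its circles permuted. By (6), both $\varepsilon(g_j)$ and $s_j\sigma(g_j)$ are then at most $\beta\Lambda R_j$. We start at a scale with $s_j=n$. We end at a scale with $s_j=1$, where the tour is a bijection $\varphi_0$.

Let $j<j'$ be consecutive tight scales. If $s_j=s_{j'}$, put $g_j=g_{j'}$. Otherwise put $h_{p+1}=g_{j'}$. For $k=p,\dots,1$, obtain the $s_{j'}$-tour $h_k$ by applying Lemma 9 to $h_{k+1}$ and $g_{B_{i_k}}$, with
$$
\theta=s_{i_k}\big/\big\lceil s_{i_k}\rho_{i_k}/R_{i_{k+1}}\big\rceil.
$$
By Lemma 10, $\theta$ lies between $R_{i_{k+1}}/(49\rho_{i_k})$ and $R_{i_{k+1}}/\rho_{i_k}$. We have $\varepsilon(h_k)\lesssim\beta R_{i_k}$ for all $k\le p+1$. Hence, for an absolute constant $C$,
$$
\sigma(h_k)\le3\sigma(h_{k+1})+C\beta\rho_{i_k}.
$$
Lemma 10 also gives $\sigma(h_{p+1})\lesssim\beta R_{j'}/s_{j'}\lesssim\beta\rho_{i_p}$. Since $\rho_{i_{k+1}}\le\rho_{i_k}/6$ for $k<p$, induction and Lemma 9 yield
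$$
\sigma(h_k)\lesssim\beta\rho_{i_k},\qquad\Delta(h_{k+1},h_k)\lesssim\beta R_{i_{k+1}}\qquad(1\le k\le p).\tag{9}
$$

Both $\varepsilon(h_1)$ and $s_j\sigma(h_1)$ are $\lesssim\beta R_j$. For $p\ge1$ this uses $s_j\le v_{i_1}$, and for $p=0$ it uses $R_{j'}\le\Lambda R_j$. Let $h'$ be constant on each $s_j$-interval, and equal to $h_1$ at its initial point. Then $\Delta(h_1,h')\lesssim\beta R_j$. As an $s_j$-tour, $h'$ has slope zero and error $\lesssim\beta R_j$. Applying Lemma 9 to $h'$ and $g_{E_j}$ with $\theta=s_j$ gives $g_j$, and $\Delta(h',g_j)\lesssim\beta R_j$.

The displacements form geometric series. Summing them down to $\varphi_0$, we obtain
$$
\Delta(h',\varphi_0)\lesssim\beta R_j,\qquad\Delta(h_k,\varphi_0)\lesssim\beta R_{i_k}\qquad(1\le k\le p+1).\tag{10}
$$

Now, for all consecutive tight scales $j<j'$ and all $s_{j'}$-intervals, shift the $s_j$-subintervals cyclically by independent uniform amounts. Let $\omega$ be the resulting permutation of the positions, and put $\varphi=\varphi_0\circ\omega$. Every $\varphi(x)$ is uniform.

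Let $x,y,j$ be as in the statement, and let $\ell$ be the signed distance between the initial points of their $s_j$-intervals. The position $\omega x$ is uniform. Given $\omega x$, the position $\omega y$ is uniform in the $s_j$-interval containing $\omega x+\ell$, where addition is cyclic in the $s_{j'}$-interval. Since $h'$ is constant on that $s_j$-interval, we have for every $k$ that
$$
\mathbb E\,W(\varphi(x),\varphi(y))\le2\Delta(h',\varphi_0)+2\Delta(h_k,\varphi_0)+|\ell|\,\sigma(h_k).
$$
If $i\ge j'$, take $k=p+1$. As $|\ell|\le s_{j'}$, the right-hand side is $\lesssim\beta R_{j'}$. Otherwise take the $k$ with $i_k\le i<i_{k+1}$. Then $\rho_{i_k}\le6\rho_i$ and $|\ell|\le|x-y|+v_i$, so (8) follows from (9) and (10). ∎

It remains to assign positions to the vertices.

*Proof of Theorem 7.* Sample an ultrametric $\delta_T\ge\delta$ as in Section 2. Fix a representative in every block of every tight scale. For consecutive tight scales $j<j'$, order the $j$-blocks inside each $j'$-block by the tree order of their representatives. This defines a linear order on $V$ in which the blocks of a tight scale $j$ occupy the $s_j$-intervals. Let $\pi u$ be the value of $\varphi$ at the position of $u$.

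Let $u\ne w$, and let $j$ be the largest tight scale at which they lie in different blocks. Let $u',w'$ be the representatives of these blocks, and put
$$
t(u,w)=\delta_T(u',w')+\Lambda R_j.
$$
We have $\delta(u,w)>R_j$ and $\delta(u',w')\le\delta(u,w)+2\Lambda R_j$. So
$$
\mathbb E\,t(u,w)\lesssim\log n\cdot\delta(u,w).\tag{11}
$$
Consider the two $j$-blocks and all $j$-blocks between them. Their representatives are within $\delta_T(u',w')$ of $u'$, so together they contain at most $v(t(u,w))$ vertices. Apply (8) with the least $i$ for which $R_i\ge t(u,w)$. Given $\delta_T$, this shows that $\mathbb E\,W(\pi u,\pi w)\lesssim\beta\,t(u,w)$. Now use (11). ∎

### 4.4 The gap is logarithmic

To finish the proof of Theorem 1, let $V=X=\mathbb F_2^m$. The translations form a symmetric association scheme on $V$. Let $W$ be the Hamming metric. There is a set $S\subseteq\mathbb F_2^m$ of at most $Cm$ elements whose Cayley graph has all nontrivial eigenvalues at most $|S|/2$ [1]. Let $A$ be the adjacency matrix of this graph.

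Under any bijection, each coordinate of $X$ defines a bisection of $V$, which contributes at least $n|S|/4$ to the cost. Hence $\mathrm{OPT}(A,W)\ge mn|S|/4$.

Let $\delta$ be the graph metric of $A$, so that $\langle A,\delta\rangle=n|S|$. It suffices to show that a constant multiple of $\delta$ is feasible for (4). The constraint for $B=I$ is trivial. So let $v=v(B)\ge2$, and put $r=\lceil2\langle Q_B,\delta\rangle/n\rceil$. Then $r\le4\langle Q_B,\delta\rangle/n$.

At least half of the neighbors of a vertex are within $\delta$-distance $r$ of it. If $r\le m$, this gives $v\le2(eCm/r)^r$. Hence some Hamming ball of integer radius $t$, with $1\le t\lesssim r$, has at least $v$ points. Indeed, for a large constant $C'$ we may take $t=C'r$ if this is at most $m/2$, since the ball then has at least $(m/t)^t$ points. Otherwise we take $t=m$.

Lemma 6, applied with the matrices of this Hamming ball, gives $\nu(n,v)\lesssim r$. Cutting an $n$-tour into arcs of length $s$ and closing each arc at most doubles its slope. So $\nu(s(B),v)\lesssim r\lesssim\langle Q_B,\delta\rangle/n$, as required. ∎

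## 5 Approximation algorithms for association schemes

To turn Theorem 7 into an algorithm we must compute good tours. On trees this can be done up to a constant factor.

**Lemma 12.** *Let $W$ be induced by a weighted rooted tree. For an edge $e$, let $\ell_e$ be its length and $m_e$ the number of points of $X$ below it. For $1\le v\le s$ and $s\mid n$, put*
$$
\nu_T(s,v)=\frac1n\sum_e\ell_e\min\{v,\operatorname{dist}(m_e,s\mathbb Z)\}.
$$
*Then $\nu_T(s,v)\le\nu(s,v)$, and one can compute in polynomial time an $s$-tour $g$ with $\varepsilon(g)+v\sigma(g)\lesssim\nu_T(s,v)$.*

*Proof.* Write $r_e=\operatorname{dist}(m_e,s\mathbb Z)$. If a tour crosses $e$, then $e$ contributes at least $v\ell_e/n$ to $v\sigma$. If it does not, then the mass of the tour below $e$ is a multiple of $s$, and $e$ contributes at least $r_e\ell_e/n$ to the error. This proves the first claim.

For the second, put $D=s/\lceil s/v\rceil$, so that $v/2\le D\le v$. Lay the points of $X$ on $[0,n)$ as unit intervals, in depth-first order, and choose $\xi$ uniformly in $[0,s)$. Let $z$ put mass $s$ at each point hit by $\xi+s\mathbb Z$. Let $z'$ put mass $D$ at each point hit by $\xi+D\mathbb Z$, counting multiplicities in both cases.

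The masses $z_e$ and $z'_e$ below $e$ are unbiased roundings of $m_e$ to an adjacent multiple of $s$ and of $D$, respectively. Since $s$ is a multiple of $D$, we get
$$
\mathbb E\,|z'_e-m_e|\le2\min\{r_e,D\},\qquad\Pr(z_e\ne z'_e)\le\min\{1,2r_e/D\}.
$$
Let $F$ be the forest of edges with $z_e\ne z'_e$. Each component of $F$ has the same mass under $z$ and $z'$, so its $z'$-mass is a multiple of $s$.

Traverse each component in depth-first order, giving each point an arc of length equal to its $z'$-mass. Cut the result into pieces of length $s$, and close each piece. This is an $s$-tour with distribution $z'/n$, and its jumps total at most four times the length of $F$. So the expectation of $\varepsilon+v\sigma$ is at most $18\,\nu_T(s,v)$. Finally, only polynomially many values of $\xi$ need to be tried. ∎

*Proof of Theorem 2.* Suppose first that $W$ is a tree metric or that the scheme is primitive. For any $B\ne I$ we can then compute a tour $g_B$ such that
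$$
c_1\langle Q_B+K_B,\delta\rangle\ge n\big(\varepsilon(g_B)+v(B)\sigma(g_B)\big)\tag{12}
$$
holds for $\delta=\delta_\pi$ and every $\pi$, where $c_1$ is an absolute constant. For tree metrics this follows from Lemma 12 and the validity of (4). For primitive schemes $B$ is connected, and we apply Lemma 6 with $Y=X$.

Given a number $\gamma$, run the ellipsoid method on the metrics $\delta\in\mathcal A$ that satisfy $\langle A,\delta\rangle\le\gamma$ and have off-diagonal entries in $[w_{\min},2w_{\max}]$. At each such query point $\delta$, test (12) for the neighborhoods in $\mathcal L(\delta)$. If an inequality fails, use it as a cut. If none fails, then (5) gives (6) with $\beta=4c_1$, and Theorem 7 returns a bijection of expected cost $\lesssim\gamma\log n$.

Let $\pi$ be optimal, and suppose $\gamma\ge2\,\mathrm{OPT}(A,W)$. Increase the off-diagonal entries of $\delta_\pi$ by arbitrary amounts in $[w_{\min}/2,w_{\min}]$, keeping the matrix symmetric and in $\mathcal A$. The result is a metric of objective value at most $\gamma$, and it satisfies every cut. So a cube of side $w_{\min}/2$ is never cut off, and the method succeeds in polynomial time. Starting from the lower bound $\gamma=w_{\min}\langle A,J-I\rangle$ and doubling, we succeed with some $\gamma\le4\,\mathrm{OPT}(A,W)$.

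For a general metric, first replace $W$ by a random dominating ultrametric. This increases the expected optimum by a factor $O(\log n)$. ∎

The second logarithm enters only through the computation of tours. For $v=s$, this task contains, up to constant factors, $k$-median clustering with clusters of exactly equal size. Published constant-factor algorithms for capacitated clustering, such as those of Dai and Li [3], allow a small violation of the constraints, which our rounding cannot absorb.

## 6 Rounding for coherent configurations

With several fibres, we embed one fibre at a time and keep each new fibre close to those already placed. For this we need a version of Theorem 7 that follows a guide. For distributions $F,F'$ on $X$, let $W(F,F')$ be the expected distance between independent samples.

**Lemma 13.** *In the setting of Theorem 7, let $R>0$ and $L\ge\beta$. Let $(F_u)_{u\in V}$ be random distributions on $X$ such that:*

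1. *the average of the $F_u$ over $u$ is always uniform;*
2. *$\mathbb E\,F_u$ is uniform for every $u$;*
3. *$\mathbb E\,W(F_u,F_w)\le L(\delta(u,w)+R)$ for all $u,w$.*

*Given $(F_u)$, one can sample in polynomial time a bijection $\pi$ such that, over all the randomness, every $\pi u$ is uniform and*
$$
\mathbb E\,W(\pi u,F_u)\lesssim LR,\qquad\mathbb E\,W(\pi u,\pi w)\lesssim L\log n\cdot\delta(u,w).
$$

*Proof.* Choose $i$ with $R_i\le R<2R_i$, and let $j\le i$ be the largest tight scale not above $i$. Call the $j$-blocks *atoms*. Put $r=\Lambda R_i$ and $D=\max\{v_i,s_j\}$, so that $D\le v_{i+\lambda}$ and $D\le s_i$. Sample $\delta_T$, and define representatives and $t(u,w)$ as in the proof of Theorem 7.

*The layout.* In each $i$-block, group the atoms into clusters, putting two atoms together when their representatives are within $\delta_T$-distance $r$. A cluster has diameter at most $3r$. Choose a maximal set of hubs in the $i$-block that are pairwise more than $10r$ apart, and assign each cluster to a nearest hub. The *cell* of a hub is the union of its clusters. It has diameter $\lesssim r$. It contains all vertices of the $i$-block within $r$ of the hub, and so has at least $D$ vertices.

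Joining hubs at distance at most $21r$ gives a connected graph. Its cube is Hamiltonian [17], so the hubs have a cyclic order with steps at most $63r$. Arrange the cells in this order around a circle of circumference $s_i$, keeping each cluster contiguous. Put the atoms of a cluster in the tree order of their representatives, and order the vertices of each atom as in the proof of Theorem 7.

Rotate the circle uniformly at random, and cut it into arcs of length $\theta=s_i/\lfloor s_i/D\rfloor\in[D,2D)$. An arc meets at most three consecutive cells, so it has diameter $\lesssim R$. Until further notice we condition on $\delta_T$ and on this layout.

*The bijection.* Sample $\varphi$ from Lemma 11, independently of everything else. Cut $[0,n)$ into *slots* of length $\theta$. For each arc, consider the following experiment. Choose a uniform point of the arc, lying in a vertex $w$. Sample $x$ from $F_w$, and choose a uniform point $y$ in the position $\varphi^{-1}(x)$. By item 1, the probabilities that $y$ lies in the various slots form a doubly stochastic matrix. Sample a matching of arcs to slots with these marginals, and couple it with the experiments so that each $y$ lies in the slot of its arc.

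Translating each arc to its slot spreads the atoms over the $s_j$-intervals, again in a doubly stochastic way. Sample a matching of atoms to $s_j$-intervals with these marginals. Keep the order inside each atom, and apply $\varphi$. This defines $\pi$.

*The analysis.* By item 2, the point $y$ of a fixed arc is uniform and independent of $\varphi$. The slot of a fixed arc is therefore independent of $\varphi$, and so is the $s_j$-interval of a fixed atom. Hence every $\pi u$ is uniform. Moreover, if $u\ne w$ lie in one atom, then $\mathbb E\,W(\pi u,\pi w)\lesssim\beta\,t(u,w)$, exactly as before.

The atom of $u$ is cut into at most two pieces by the arcs. Given the slot of a piece, there are at most two candidates for the position of $u$. Each candidate lies in the same $s_i$-interval as the point $y$ of that arc, at distance $\lesssim D$ from it. Apply (8) at scale $i+\lambda$ and sum over the candidates. This shows that $\pi u$ is at expected distance $\lesssim\beta R$ from the point $x$ of one of the two arcs. By item 3, each of these points $x$ satisfies $\mathbb E\,W(x,F_u)\lesssim LR$. Thus $\mathbb E\,W(\pi u,F_u)\lesssim LR$, and consequently
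$$
\mathbb E\,W(\pi u,\pi w)\lesssim L\big(\delta(u,w)+R\big)\qquad\text{for all }u,w.\tag{13}
$$

Let $u,w$ lie in different atoms. If $\delta(u,w)>R_i$ or $t(u,w)>R_i$, then (13) is $\lesssim L(\delta(u,w)+t(u,w))$. Otherwise let $m$ be least with $R_m\ge t(u,w)$, so that $j+\lambda\le m\le i$. The two atoms lie in one cluster, within a stretch of the circle of length at most $v_m$. By item 3 of Lemma 8, the random rotation puts a cut in this stretch with probability at most
$$
\frac{v_m}{v_i}=\frac{R_m}{R_i}\cdot\frac{\rho_i}{\rho_m}\lesssim\frac{R_m}R.
$$
If it does, we use (13). If it does not, then the slot of the common arc leaves at most four candidates for the pair of positions. In each candidate the positions are at most $3v_m$ apart, and (8) at scale $m$ gives expected distance $\lesssim\beta R_m$. Averaging over the rotation, we obtain a bound $\lesssim LR_m\lesssim L\,t(u,w)$. Finally, average over $\delta_T$ and use (11). ∎

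*Proof of Theorem 3.* At the cost of a factor $O(\log n)$, we may assume that $W$ is a tree metric. Let $V_1,\dots,V_f$ be the fibres, of sizes $n_1,\dots,n_f$. The classes inside a fibre form an association scheme. A *colouring* is a partition of $X$ into sets $X_a$ of sizes $n_a$.

*Finding a colouring.* We run the ellipsoid method over metrics $\delta\in\mathcal A$, as in the proof of Theorem 2. Let $\delta^\circ$ be the query point. For each fibre $V_a$, let $\mathcal L_a$ be the list of Theorem 7 for the restriction of $\delta^\circ$, with $I$ omitted. For $a\ne b$, fix a class in $V_a\times V_b$ on which $\delta^\circ$ is least, and write $\delta_{ab}$ for the value of a matrix $\delta\in\mathcal A$ on this class.

For a colouring, put
$$
\Psi=\sum_a\sum_{B\in\mathcal L_a}\frac{\nu_T^a(s(B),v(B))}{\operatorname{rad}B}+\sum_{a<b}\frac{\tau(X_a,X_b)}{\delta^\circ_{ab}}.
$$
Here $\nu_T^a$ is the quantity of Lemma 12 for the point set $X_a$, and radii refer to $\delta^\circ$. If $m_{e,a}$ points of $X_a$ lie below the edge $e$, then
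$$
\tau(X_a,X_b)=\sum_e\ell_e\,\big|m_{e,a}/n_a-m_{e,b}/n_b\big|.
$$
So $\Psi$ is a sum of terms that each depend only on the numbers $(m_{e,a})_a$ for one edge $e$. Its minimum $\Psi^*$ can be found by dynamic programming in time $n^{O(f)}$.

A bijection $\pi$ induces a colouring. A uniform pair from a class couples $X_a$ with $X_b$, so $\tau(X_a,X_b)\le(\delta_\pi)_{ab}$. Using also Lemma 12 and the validity of (4) in each fibre, we see that every $\delta=\delta_\pi$ satisfies
$$
\sum_a\sum_{B\in\mathcal L_a}\frac{c_0\langle Q_B+K_B,\delta\rangle}{n_a\operatorname{rad}B}+\sum_{a<b}\frac{\delta_{ab}}{\delta^\circ_{ab}}\ge\Psi^*.
$$
If $\delta^\circ$ violates this inequality, we use it as a cut. Otherwise (5) gives $\Psi^*\lesssim f\log n+f^2$.

As before, we find in polynomial time a metric $\delta$ with $\langle A,\delta\rangle\le4\,\mathrm{OPT}(A,W)$ at which no cut is produced. With $\beta\lesssim f\log n+f^2$, we then have a colouring such that $\tau(X_a,X_b)\le\beta\delta_{ab}$ for all $a\ne b$. By Lemma 12 we also have tours satisfying (6) in every fibre.

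*Embedding the fibres.* Map $V_1$ to $X_1$ by Theorem 7. Suppose that $\pi$ has been defined on $U=V_1\cup\dots\cup V_{b-1}$, that each image is uniform in its colour class, and that
$$
\mathbb E\,W(\pi u,\pi w)\le L\,\delta(u,w)\qquad\text{for }u,w\in U,
$$
where $L\ge\beta$. Let $R=\delta_{ab}$ be the least distance between $V_b$ and $U$.

For $u\in V_b$, choose a uniform neighbor $u'\in V_a$ in a class that attains $R$. Move $\pi u'$ to $X_b$ by a fixed optimal coupling of $X_a$ and $X_b$. Let $F_u$ be the law of the result, given $\pi$.

The class is biregular, so item 1 of Lemma 13 holds. Each $\pi u'$ is uniform, so item 2 holds, and the coupling step has expected length at most $\beta R$. This gives item 3 with $4L$ in place of $L$.

Lemma 13 now extends $\pi$ to $V_b$, with expected distances $\lesssim L\log n\cdot\delta$ inside $V_b$. For $u\in V_b$ and $w\in U$ we have $\delta(u,w)\ge R$, and so
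$$
\mathbb E\,W(\pi u,\pi w)\lesssim LR+\beta R+L\big(R+\delta(u,w)\big)\lesssim L\,\delta(u,w).
$$
Each fibre thus multiplies $L$ by $O(\log n)$. For fixed $f$ we end with $L=O(\beta\log^fn)=O(\log^{f+1}n)$. The initial reduction to a tree contributes the last logarithm. ∎

## 7 Conclusion

For metric weights, the framework of association schemes admits a general rounding technique, and the intersection numbers of a scheme determine the optimum up to a logarithmic factor. With a bounded number of fibres, the problem still has a polylogarithmic approximation.

Several questions are not settled here. The lower bound of Section 4.4 concerns relaxation (4) only, and we have not shown that a constant ratio is NP-hard to achieve for association schemes. It would also be interesting to know whether adding the semidefinite constraints of [15] reduces the gap, and whether the exponent in Theorem 3 can be made independent of $f$.
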